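# WHEN DOES CONVEXITY OF THE JOINT PLOT SEPARATE A POST NON-LINEAR MIXTURE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric methods for post non-linear mixtures of bounded sources turn the joint plot of the observations into a parallelepiped. We ask whether it is enough to make it convex. We give a complete answer for $N\ge3$ sources whose support is a box, $N$ continuous strictly monotone sensors, and a mixing matrix such that neither it nor its inverse has a zero entry. Convexity forces exact compensation if and only if every row of the relative gain array has a negative entry and the matrix avoids one explicit family of measure zero. For $C^2$ nonlinearities with non-vanishing derivatives, we also give a necessary and sufficient condition valid for every full-dimensional polytopic support and every $N\ge2$.

## 1 INTRODUCTION

In Blind Source Separation (BSS), unknown sources $s=(s_1,\dots,s_N)^T$ must be recovered from mixtures of them. Invertible linear mixtures of independent non-Gaussian sources are separable [1]. In the Post Non-Linear (PNL) model [2], each component of $w=As$ also passes through an unknown invertible sensor, giving $e_j=f_j(w_j)$. One looks for compensators $x_j=g_j(e_j)$ such that every $h_j=g_j\circ f_j$ is affine, after which the problem is linear. Separability results based on independence are given in [2, 3].

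For bounded independent sources with interval supports, the joint plot of $w$, i.e. its support, is a parallelepiped. Puntonet et al. [4] used this for linear mixtures. Babaie-Zadeh, Jutten and Nayebi [5] carried the idea to two PNL mixtures: they estimate the borders of the observed plot and deform them into a parallelogram. Theis and Gruber [6] extended the underlying uniqueness theorem to higher dimensions, for analytic nonlinearities and outside a class of degenerate matrices. Later work replaces independence by a linear equation that the compensated data must satisfy, with twice differentiable nonlinearities [7, 8].

These geometric criteria prescribe flat pieces, and so lead to functional equations. In this paper we require only that the compensated plot be *convex*. This is an inequality, and it involves no labelling of faces and no fitted shape. It may look too weak, since a ball stays convex under every $C^2$-small distortion. Nevertheless it often determines the nonlinearities, and we find exactly when. To our knowledge, the question has not been studied before.

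The answer involves Bristol's relative gain array [9], from control theory. Our local tool is a version of the principle of Debreu and Koopmans [10] that a quasiconvex separable sum has at most one non-convex term. That principle allows one coordinate to bend the wrong way if the others make up for it. The main work is global: we show that a parallelepiped almost never permits such a trade.

## 2 PRELIMINARY ISSUES

Let $P\subset\mathbb R^N$ be a convex polytope with non-empty interior, and let $I_j=[\alpha_j,\beta_j]$ be its projection on axis $j$. A *component-wise map* is $h(w)=(h_1(w_1),\dots,h_N(w_N))$, with each $h_j$ continuous and strictly increasing on $I_j$. Decreasing components reduce to this case by a change of sign. If $h(P)$ is convex, must $h$ be affine?

Consider the chords of $P$ parallel to axis $j$, including those reduced to a point. Let $L_j$ and $U_j$ be the sets of values of $w_j$ at their lower and upper ends. These are closed intervals, with $\alpha_j\in L_j$ and $\beta_j\in U_j$. Write $n$ for the outer normal of a facet $F$, and $w_j(F)$ for the range of $w_j$ on $F$. Then $L_j$ is the union of the $w_j(F)$ with $n_j<0$, and $U_j$ is the union of those with $n_j>0$.

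The *relative gain array* $R$ of an invertible matrix $A$ is
$$R_{jk}=a_{jk}\,(A^{-1})_{kj}. \tag{1}$$
Its rows sum to 1. Two matrices are *equivalent* if they differ by non-zero scalings of rows and columns and a permutation of columns. These operations only permute the columns of $R$. Finally, $E(\delta)$ is the matrix with diagonal $\delta_1,\dots,\delta_N$ and all other entries equal to 1.

**Theorem 1 (main theorem).** *Let $N\ge3$, suppose that $A$ and $A^{-1}$ have no zero entry, and let $P$ be the image under $A$ of a box with side lengths $\lambda_1,\dots,\lambda_N>0$.*

*(a) The following are equivalent:*

- *every component-wise map $h$ with $h(P)$ convex is affine;*
- *every row of $R$ has a negative entry, and $A$ is not equivalent to any $E(\delta)$ with $\delta\in(0,1)^N$.*

*(b) Suppose that $A$ is not equivalent to any $E(\delta)$, $\delta\in\mathbb R^N$. Then, for a component-wise map $h$, the set $h(P)$ is convex if and only if each $h_j$ is convex on $L_j$ and concave on $U_j$.*

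**Theorem 2.** *Let $N\ge2$, and let $P$ be any convex polytope with non-empty interior. Consider component-wise maps with $h_j\in C^2(I_j)$ and $h_j'>0$ on the closed interval $I_j$. All such maps with $h(P)$ convex are affine if and only if $L_j=U_j=I_j$ for every $j$.*

**Remark 1:** The two criteria are related as follows. In Theorem 1, the $k$-th facet through the vertex maximizing $w_j$ has as outer normal $\operatorname{sign}(a_{jk})$ times row $k$ of $A^{-1}$. Its component $n_j$ therefore has the sign of $R_{jk}$. Using central symmetry, we get $L_j=U_j=I_j$ when row $j$ of $R$ has a negative entry. Otherwise
$$L_j=[\alpha_j,\beta_j-\gamma_j],\qquad U_j=[\alpha_j+\gamma_j,\beta_j],\qquad \gamma_j=\min_k|a_{jk}|\lambda_k. \tag{2}$$

**Remark 2:** Equivalence to $E(\delta)$ forces $a_{12}a_{23}a_{31}=a_{13}a_{32}a_{21}$ after a permutation of columns. So (b) covers almost every $A$, and it makes $h_j$ affine on $L_j\cap U_j$. By (2), $h$ then agrees with one affine map outside at most $2N$ corner simplices. Their total volume is at most $2\operatorname{vol}(P)/(N-1)!$.

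**Remark 3:** Let the entries of $A$ be independent, with densities symmetric about 0. The cofactors $z_k$ of row $j$ are independent of that row. Row $j$ of $R$ is positive exactly when all the $a_{jk}z_k$ have the same sign, which has probability $2^{1-N}$. Hence, for $N\ge3$, convexity forces exact compensation with probability at least $1-N2^{1-N}$.

**Remark 4:** The condition $L_j=U_j=I_j$ is invariant under component-wise maps, so it can be read from the uncompensated plot. It holds for the image of a box under any matrix with positive entries and full row rank $N\ge2$, whatever the number of sources. Indeed, one vertex is then the unique maximizer of every coordinate, so each axis-parallel chord through it is a point. The same holds at the opposite vertex.

**Remark 5:** Theorem 1 needs $N\ge3$. For a positive invertible $2\times2$ matrix, the lower and upper borders are graphs of increasing homeomorphisms $\mathcal L,\mathcal U:I_1\to I_2$. The classical boundary map $T=\mathcal L^{-1}\circ\mathcal U$ (see [11, 12]) has no interior fixed point. Any increasing homeomorphism of an interval $[t,T(t)]$ thus extends to an $h_1$ commuting with $T$. With $h_2=\mathcal U\circ h_1\circ\mathcal U^{-1}$, we get $h(P)=P$.

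The proofs use three lemmas.

**Lemma 1.** *For any $P$, if each $h_j$ is convex on $L_j$ and concave on $U_j$, then $h(P)$ is convex. In particular, if some $L_j$ or $U_j$ differs from $I_j$, then a non-affine $C^2$ map with positive derivatives has a convex image.*

*Proof:* Write the set as $\{\mathcal L(y)\le w_j\le\mathcal U(y)\}$, where $y$ collects the other coordinates, $\mathcal L$ is convex and $\mathcal U$ is concave. Then $h_j\circ\mathcal L$ is convex and $h_j\circ\mathcal U$ is concave, so applying $h_j$ alone preserves convexity. It does not change $L_k$ or $U_k$ for $k\ne j$, so we can treat the coordinates in turn.

If $L_j=[\alpha_j,t_0]$ with $t_0<\beta_j$, take $h_j(t)=t-\epsilon(t-t_0)_+^3$ with $\epsilon>0$ small, and leave the other coordinates unchanged. The case of $U_j$ is symmetric. ∎

In the next two lemmas, $P$ is as in Theorem 1 and $h(P)$ is convex.

**Lemma 2.** *The function $\varphi_j=-(\log h_j')'$, where $h_j'$ is a one-sided derivative, exists almost everywhere on $I_j$. For every facet $F$ with outer normal $n$:*

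1. *if $j\ne k$, $w$ is in the relative interior of $F$, and both terms exist, then*
$$\frac{\varphi_j(w_j)}{n_j}+\frac{\varphi_k(w_k)}{n_k}\ge0; \tag{3}$$
2. *if $n_j\varphi_j\ge0$ almost everywhere on $w_j(F)$, then $n_jh_j$ is concave there.*

*Proof:* Fix $w^0$ in the relative interior of $F$. As $F$ and $w^0$ vary, $w^0_j$ takes all but finitely many values in $I_j$. Put $y_i=n_i(w_i-w_i^0)$ and $H_i(y_i)=\operatorname{sign}(n_i)h_i(w_i)$. The $H_i$ are increasing, and in a small cube $|y_i|\le4\epsilon$ the set $P$ is $\{\sum_i y_i\le0\}$.

Keep $y_j,y_k$ free, fix a third coordinate at $-c$ with $|c|\le2\epsilon$, and fix the others at 0. The corresponding section of $h(P)$ is convex. Hence
$$\Gamma_c(H_k(z))=H_j(c-z),\qquad |z|\le2\epsilon, \tag{4}$$
defines a concave, strictly decreasing function $\Gamma_c$. For $|z|\le\epsilon$, its one-sided slopes lie between the slopes of its chords over $z\in[-2\epsilon,-\epsilon]$ and $z\in[\epsilon,2\epsilon]$. These chord slopes are negative and continuous in $c$, so all the slopes lie in a fixed interval $[-C,-1/C]$.

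Choose $|z_0|<\epsilon$ at which the monotone function $H_k$ has a finite derivative $p$. Using (4) with $c=y+z_0$ shows that $H_j$ has one-sided derivatives in $[p/C,Cp]$ at every $|y|\le\epsilon$. Since $H_j$ is not constant, $p>0$. Thus $H_j$, and by symmetry $H_k$, is bi-Lipschitz on $[-\epsilon,\epsilon]$ and has one-sided derivatives everywhere there.

Let $\Psi_i^+$ and $\Psi_i^-$ ($i=j,k$) be the logarithms of the right and left derivatives of $H_i$. They are bounded. Concavity of $\Gamma_{y+z}$ gives, for $\xi>0$ and all arguments in $(-\epsilon,\epsilon)$,
$$\Psi_j^+(y+\xi)-\Psi_j^+(y)\le\Psi_k^-(z-\xi)-\Psi_k^-(z). \tag{5}$$
Add (5) over the $\lfloor\epsilon/(2\xi)\rfloor$ values $z=0,-\xi,-2\xi,\dots$. The right side telescopes, so $\Psi_j^+(y+\xi)-\Psi_j^+(y)\le C'\xi$ for small $\xi$. Therefore $\Psi_j^+(y)-C'y$ is non-increasing, and is differentiable almost everywhere. The same holds for $k$.

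It follows that $\Psi_i^+$ and $\Psi_i^-$ are one-sided limits of each other. So they are differentiable at the same points, with the same derivative $-\varphi_i/n_i$. Dividing (5) by $\xi$ and letting $\xi\to0$ gives (3).

Finally, the increment of a non-increasing function is at most the integral of its derivative. Under the hypothesis of part 2, $\Psi_j^+$ is therefore non-increasing. So $n_jh_j$ is locally concave in the interior of $w_j(F)$, and hence concave on $w_j(F)$. ∎

**Lemma 3.** *Suppose that, for some facet $F$ and index $j$, we have $n_j\varphi_j<0$ on a subset of $w_j(F)$ of positive measure. Then $A$ is equivalent to a matrix $E(\delta)$ with all $\delta_k<1$, whose inverse is negative on the diagonal and positive elsewhere.*

*Proof:* Let $S_k^\pm$ be the set of Lebesgue density points of $\{\pm\varphi_k>0\}$. These two sets are disjoint. For a facet $F$, write $\sigma=\operatorname{sign}n$.

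Call $(F,j,t)$ a *defect* if $t$ is interior to $w_j(F)$ and $t\in S_j^{-\sigma_j}$. Its *pattern* $\tau$ is $\sigma$ with the $j$-th sign reversed, and its *section* is $F\cap\{w_j=t\}$. Call it *regular* if $t$ is not the $j$-th coordinate of a vertex of $P$. By hypothesis, defects exist. By the density theorem, each is a limit of regular defects with the same $F$ and $j$.

*Step 1: signs spread along a section.* Let $w$ be a point, other than a vertex, of the section of a defect $(F,j,t)$. Since $A$ has no zero entry, a coordinate attains its extrema on a facet only at vertices. So each $w_k$ is interior to the $k$-th range of every facet through $w$.

Fix $k\ne j$, and project $F$ on the coordinates $j,k$. The image is a polygon $\Pi$ with non-empty interior, since $n$ has a third non-zero entry. Its interior is the image of the relative interior of $F$. The line at height $w_k$ meets this interior in an open segment whose closure contains $(t,w_k)$. By density, the segment contains a point $(t',w_k)$ with $\sigma_j\varphi_j(t')<0$. Then (3) gives $\sigma_k\varphi_k>0$ almost everywhere near $w_k$. Hence
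$$w_k\in S_k^{\tau_k}\ \text{ for all }k,\qquad w_k\in\operatorname{int}S_k^{\tau_k}\ \text{ for }k\ne j. \tag{6}$$

Suppose another facet $G$ through $w$ has a normal whose $k$-th sign is $-\tau_k$. Then $(G,k,w_k)$ is a defect, and applying (6) to it shows that its pattern is also $\tau$. So every facet through $w$ is *$\tau$-close*, meaning that the signs of its normal differ from $\tau$ in at most one place.

*Step 2: a regular section cuts off a single vertex.* Since $N\ge3$, two opposite facets cannot both be $\tau$-close. Thus the section of a regular defect does not meet two opposite facets.

Identify $F$ with $[0,1]^{N-1}$ so that the section reads $\sum_l p_lu_l=q$, with $p_l>0$ and $0<q\le\frac12\sum_l p_l$. If $q>p_l$, then also $q<\sum_{i\ne l}p_i$, so the section meets both $u_l=0$ and $u_l=1$. Regularity excludes $q=p_l$. Hence $q<\min_lp_l$.

The section is therefore a simplex with one corner inside each edge of $F$ at some vertex $v$. It meets all $N$ facets through $v$, so these are exactly the $\tau$-close facets. In particular, $v$ depends only on $\tau$.

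*Step 3: a normal form.* Fix the pattern $\tau$ of a defect. Reverse some axes, replacing $h_k(t)$ by $-h_k(-t)$, so that $\tau=(+,\dots,+)$. Move $v$ to the origin. Then $P=\{Du:u\in[0,1]^N\}$, where $D$ is equivalent to $A$ and has columns $d_l$. Row $i$ of $M=-D^{-1}$ is the outer normal of $F_i=\{u_i=0\}$. Denote the opposite facet by $F_i'$.

Each row of $M$ has at most one negative entry, and some row has one. If $M_{ij}<0$, then $F_i$ carries a defect with index $j$ and pattern $\tau$, by Steps 1 and 2. By Step 2, the entries $D_{jl}$, $l\ne i$, then have a common sign.

Suppose column $j$ of $M$ had two negative entries. Since $N\ge3$, all of row $j$ of $D$ would have one sign. The identities $(DM)_{jk}=0$ would then put a negative entry in every column $k\ne j$ of $M$. This gives $N+1$ negative entries, which is impossible.

After renumbering the sources, $M$ is therefore positive off the diagonal. Put $K=\{j:M_{jj}<0\}$. This set contains the index of every defect with pattern $\tau$.

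*Step 4: some pattern has $K=\{1,\dots,N\}$.* Suppose not. Take any pattern, $j\in K$ and $k\notin K$. Column $k$ of $M$ is positive, so $(DM)_{jk}=0$ shows that $D_{jj}$ has the sign opposite to that of the $D_{jl}$, $l\ne j$. All terms of $\sum_lD_{jl}M_{lj}=-1$ then have the same sign, so row $j$ of $R$ is positive. Thus defects occur only at indices whose row of $R$ is positive.

By (6) and Step 2, every $S_k^+\cup S_k^-$ is non-empty, and hence has positive measure. If row $k$ of $R$ had a negative entry, then $L_k=U_k=I_k$, and there would be a defect with index $k$. So $R$ is positive, that is,
$$D_{jl}M_{lj}<0\quad\text{for all }j,l. \tag{7}$$
Two distinct indices $k,k'\notin K$ would now give $(DM)_{kk'}<0$, which is false. We may therefore number the indices so that $K=\{1,\dots,N-1\}$. By (7), the only positive entries of $D$ are the $D_{jj}$ with $j<N$.

From $(MD)_{N1}=(MD)_{N2}=0$ we get
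$$M_{N1}D_{11}>M_{N2}|D_{21}|,\qquad M_{N2}D_{22}>M_{N1}|D_{12}|.$$
Thus $D_{11}D_{22}>|D_{12}D_{21}|$. Exchanging the indices 1 and 2 if needed, we have $D_{11}>|D_{12}|$. The vertices $d_2$ and $d_1+d_2$ of $F_2'$ then show that 0 is interior to $w_1(F_2')$.

The section of a regular defect $(F_2,2,t)$ has a corner on the edge $d_1$, where $w_1>0$, and one on the edge $d_N$, where $w_1<0$. By (6), $0\in S_1^+$. The normal of $F_2'$ has signs $(-,+,-,\dots,-)$. So $(F_2',1,0)$ is a defect, with pattern $\tau'=(+,+,-,\dots,-)$.

By Step 2, one of $F_N,F_N'$ is $\tau'$-close. Their normals have constant sign, so $N=3$. But then $F_1',F_2',F_3$ have signs $(+,-,-)$, $(-,+,-)$, $(+,+,+)$, each differing from $\tau'$ in exactly one place. The pattern $\tau'$ thus has $K=\{1,2,3\}$, a contradiction.

*Step 5: identifying the matrix.* Take a pattern with $K=\{1,\dots,N\}$. Let $\varepsilon_j$ be the common sign of the $D_{jl}$, $l\ne j$, and let $m_j$ be the supremum of $|t|$ over the defects $(F_j,j,t)$. By Step 2, $0<m_j\le|D_{jl}|$ for $l\ne j$.

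For distinct $j,k,l$ and $0<\theta<1$, the point $\theta d_l$ lies on $F_j\cap F_k$ and is not a vertex. By Step 1, $(F_j,j,\theta D_{jl})$ is a defect if and only if $(F_k,k,\theta D_{kl})$ is one. Taking the supremum of these $\theta$ gives
$$m_j/|D_{jl}|=m_k/|D_{kl}|.$$
So there are $c_l>0$ with $D_{jl}=\varepsilon_jm_jc_l$ for all $j\ne l$. In other words,
$$D=\operatorname{diag}(\varepsilon_jm_j)\,E(\delta)\,\operatorname{diag}(c_l) \tag{8}$$
for some $\delta$.

Suppose $\delta_k>1$. Take distinct $j,k,l$ and a regular defect $(F_j,j,t)$ with $r=|t|/m_j\in(1/\delta_k,1]$. At the corners of its section on $d_l$ and $d_k$, the quantity $\varepsilon_kw_k$ equals $rm_k\le m_k$ and $r\delta_km_k>m_k$. By (6), $S_k^+$ contains values with $\varepsilon_kw_k$ just above $m_k$. These are interior to $w_k(F_k)$, an interval with end point 0 and length at least $2m_k$. This contradicts the definition of $m_k$.

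If $\delta_k=1$, the difference of rows $k$ and $j$ of $E(\delta)$ is supported on entry $j$. Then $E(\delta)$ is singular, or row $j$ of its inverse has only two non-zero entries. Both are excluded, so all $\delta_k<1$.

Put $\mu_k=1/(1-\delta_k)>0$ and $Z=\sum_k\mu_k$. Since $E(\delta)\mu=(Z-1)(1,\dots,1)^T$, we have $Z\ne1$, and direct multiplication gives
$$E(\delta)^{-1}=\frac{\mu\mu^T}{Z-1}-\operatorname{diag}(\mu). \tag{9}$$
Each column of $M$ has both signs, so by (8) each column of (9) does too. This forces $Z>1$, positive off-diagonal entries and a negative diagonal. ∎

*Proof of Theorem 1:* Let $h(P)$ be convex, and suppose that the hypothesis of Lemma 3 fails. By Lemma 2, $n_jh_j$ is concave on $w_j(F)$ for every facet $F$. If $s_k$ is the source held fixed on $F$, this range is $I_j$ shortened at one end by $|a_{jk}|\lambda_k$. Since $N\ge3$, the ranges of two non-opposite facets overlap in an interval of positive length. Hence $h_j$ is convex on $L_j$ and concave on $U_j$. Together with Lemmas 1 and 3, this proves (b).

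Now assume the matrix conditions in (a). If Lemma 3 applied, its matrix $E(\delta)$ would have all $\delta_j<1$ and $\delta_j\ne0$. A negative $\delta_j$ would make row $j$ of $R$ positive, by the signs of the inverse. So $\delta\in(0,1)^N$, which is excluded. By the previous paragraph and Remark 1, each $h_j$ is both convex and concave on $I_j$, and hence affine.

Conversely, if a row of $R$ has no negative entry, then (2) and Lemma 1 give a non-affine map. It remains to construct one when $A$ is equivalent to $E(\delta)$ with $\delta\in(0,1)^N$. After affine changes of the individual coordinates and renumbering the sources, we have $w=E(\delta)s$ with $0\le s_k\le\lambda_k$.

With $u=\sum_ks_k$, every point of $P$ satisfies $(\min_k\delta_k)u\le w_j\le u$. By (9), the constraint $s_j\ge0$ reads
$$w_j\le\sum_{k\ne j}c_{jk}w_k,\qquad c_{jk}=\frac{\mu_k}{Z-1-\mu_j}>0. \tag{10}$$
On the facet $s_j=0$, the coordinate $w_j=u$ is the largest. Choose $0<\eta<(\min_k\delta_k)(\min_k\lambda_k)$, and let every $h_j$ be
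$$H(t)=\begin{cases}t^2,&0\le t\le\eta,\\ 2\eta t-\eta^2,&t\ge\eta.\end{cases} \tag{11}$$
We check that $h(P)$ is locally convex at the image of each boundary point.

- Near the facets $s_k=\lambda_k$, all coordinates exceed $\eta$, so $h$ is affine.
- Near a relative interior point of $s_j=0$ with $w_j>\eta$, (10) becomes $x_j\le2\eta\sum_{k\ne j}c_{jk}H^{-1}(x_k)-\eta^2$. The right side is concave.
- Near such a point with $w_j<\eta$, all coordinates are below $\eta$, and (10) becomes $x_j\le(\sum_{k\ne j}c_{jk}\sqrt{x_k})^2$. The right side is again concave. These $N$ inequalities, with $x\ge0$, also describe $h(P)$ near the origin.
- Near any remaining boundary point, $h$ is a $C^{1,1}$ diffeomorphism. In suitable linear coordinates, $h(P)$ is locally the epigraph of a maximum of finitely many $C^{1,1}$ functions. This maximum is semiconvex, so the singular part of its distributional Hessian is non-negative. By the two preceding cases, its Hessian is also non-negative almost everywhere. It is therefore convex.

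A closed, connected, locally convex subset of $\mathbb R^N$ is convex, by the Tietze–Nakajima theorem [13]. So $h(P)$ is convex, although $h$ is not affine. ∎

*Proof of Theorem 2:* Necessity is Lemma 1. For sufficiency, let $h(P)$ be convex and put $\varphi_j=-h_j''/h_j'$.

Let $w$ be in the relative interior of a facet $F$. The outer normal of $h(P)$ at $h(w)$ has components $\nu_j=n_j/h_j'(w_j)$. If $n\cdot\xi=0$, the function $r\mapsto\nu\cdot h(w+r\xi)$ has a local maximum at 0. Hence
$$\sum_jn_j\varphi_j(w_j)\,\xi_j^2\ge0\qquad\text{whenever }n\cdot\xi=0. \tag{12}$$
By continuity, this holds on all of $F$.

Place the origin in the interior of $P$. For $0<\theta<1$, define
$$\omega_j^+(t)=(t-\theta\alpha_j)_+,\qquad \omega_j^-(t)=(\theta\beta_j-t)_+,\qquad \kappa=\max_{j,\ \sigma=\pm,\ t\in I_j}\sigma\varphi_j(t)\,\omega_j^\sigma(t).$$
If $h$ is not affine, then $\kappa>0$ for $\theta$ close to 1. After renumbering and reversing axes, we may assume that $\kappa=\varphi_1(t)\,\omega$ with $\omega=\omega_1^+(t)>0$.

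Since $t\in L_1$, there is a point $w$ with $w_1=t$ on a facet whose normal can be scaled to have $n_1=-1$. Let $\sigma_k$ be the sign of $n_k$, chosen arbitrarily when $n_k=0$. Take $p\in P$ with $p_1=\alpha_1$. The point $\theta p$ is interior to $P$, so $n\cdot(w-\theta p)>0$. Thus
$$\omega<\sum_{k\ge2}n_k(w_k-\theta p_k)\le\sum_{k\ge2}|n_k|\,\omega_k^{\sigma_k}(w_k)=:\Omega.$$
Set $\xi_1=\Omega$ and $\xi_k=\sigma_k\omega_k^{\sigma_k}(w_k)$ for $k\ge2$. Then $n\cdot\xi=0$, and by the definition of $\kappa$, the left side of (12) is at most
$$-\kappa\,\Omega^2/\omega+\kappa\,\Omega<0.$$
This contradiction shows that $h$ is affine. ∎

## 3 SEPARATING ALGORITHM

Theorem 1 suggests two steps: (i) make the cloud of observations as convex as possible, and (ii) separate the resulting linear mixture.

### 3.1 Compensating for the nonlinearities

For a non-empty compact set $X$, put
$$\Delta(X)=\max_{p,q\in X}\operatorname{dist}\Big(\frac{p+q}2,\,X\Big). \tag{13}$$
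This vanishes exactly when $X$ is convex.

Let $\mathcal G$ be a family of component-wise maps on a box containing $f(P)$. Assume that $\mathcal G$ is compact for uniform convergence and contains a map $g^*$ with $g^*\circ f$ affine. Compactness holds, for instance, for the maps with slopes in $[1/C,C]$ and a prescribed value at one point. Given $T$ observations, choose
$$\hat g_T\in\arg\min_{g\in\mathcal G}\ \Delta\big(\{g(e(1)),\dots,g(e(T))\}\big). \tag{14}$$

**Proposition 1.** *In the setting of Theorem 1, assume the conditions in (a), and suppose that the samples $w(1),w(2),\dots$ form a dense subset of $P$. Then the uniform distance from $\hat g_T\circ f$ to the set of affine members of $\mathcal G\circ f$ tends to zero.*

*Proof:* The triangle inequality gives $|\Delta(X)-\Delta(Y)|\le2d_H(X,Y)$, where $d_H$ is the Hausdorff distance. So the criterion in (14) is continuous in $g$. As $\mathcal G$ is equicontinuous, it converges uniformly on $\mathcal G$ to $\Delta(g\circ f(P))$, which vanishes at $g^*$. Every limit point $g$ of $(\hat g_T)$ therefore makes $g\circ f(P)$ convex. By Theorem 1, $g\circ f$ is affine, and compactness finishes the proof. ∎

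Some restriction on $\mathcal G$ is needed. Compensators that nearly saturate outside a small interior box turn any plot with non-empty interior nearly into a box.

### 3.2 Separating the linear mixture

Each limit point gives $x=\Lambda As+c$, with $\Lambda$ diagonal and invertible. Bounded non-constant sources are not Gaussian. If they are independent, they can therefore be recovered up to order, scale and offset [1]. Step (i) uses only the support of the sources, so they need not be independent there.

## 4 EXAMPLES

The examples are exact; no simulation is reported.

For two sources, take
$$A=\begin{pmatrix}1&a\\ b&1\end{pmatrix},\qquad ab\ne0,1.$$
Each row of $R$ consists of $1/(1-ab)$ and $-ab/(1-ab)$, and the argument of Remark 1 still applies. By Theorem 2, convexity suffices among $C^2$ maps with positive derivatives exactly when $ab>0$. This includes the matrix $a=b=0.5$ used in [5]. For that mixture, within this class of maps, the parallelogram can be replaced by an arbitrary convex set.

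For three sources, let $A$ have unit diagonal and all other entries equal to $\rho\notin\{-1,-\frac12,0,1\}$. Up to order, each row of $R$ is
$$\frac{(1+\rho,\ -\rho^2,\ -\rho^2)}{(1-\rho)(1+2\rho)},$$
where the first entry is the diagonal one.

- If $\rho<-1$, then $R$ is positive, and non-affine maps with convex image exist.
- If $\rho>1$, then $A=\rho E(1/\rho,1/\rho,1/\rho)$ is exceptional, and (11) gives such a map. There is no conflict with Theorem 2, since $H'(0)=0$.
- If $|\rho|<1$, every row of $R$ has a negative entry, and $A$ is not exceptional. Indeed, by (9), the array of an exceptional $E(\delta)$ is negative exactly on the diagonal. For $\rho>-\frac12$, each row of $R$ has two negative entries. For $\rho<-\frac12$, the column permutation would have to be the identity, and then $\delta_1=a_{11}a_{23}/(a_{13}a_{21})=1/\rho<0$.

In this family, convexity compensates all continuous strictly monotone sensors exactly when $|\rho|<1$.

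## 5 CONCLUSION

We have determined when convexity of the joint plot forces the compensation of a PNL mixture, in two settings. For continuous strictly monotone sensors, a box of $N\ge3$ sources, and a square matrix with no zero entry in it or its inverse, there are exactly two obstructions: a positive row of the relative gain array, and equivalence to $E(\delta)$ with $\delta\in(0,1)^N$. For $C^2$ maps with non-vanishing derivatives and any full-dimensional polytope, the criterion is that the lower and upper borders both span the range of each sensor. The resulting estimator needs no border estimation, and it is consistent over compact families under the assumptions of Proposition 1. We have not treated its computational cost, the effect of noise, or merely continuous sensors on general polytopes.
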